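# "Acquitted on Every Count": Faster Dimension-Free Rates for Coordinate-Wise Stationarity of Non-Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Carmon, Duchi, Hinder and Sidford find a point with $\|\nabla f(x)\|_2\le\epsilon$ in $\tilde O(\epsilon^{-7/4})$ first-order queries when the gradient and Hessian of $f$ are Lipschitz, and in $\tilde O(\epsilon^{-5/3})$ queries when the third derivative is Lipschitz. Under the same assumptions, we extend both theorems to every stopping norm dominated by the Euclidean one, and obtain smaller exponents for every $\ell_q$ norm with $q>2$. In particular, a deterministic method makes every partial derivative at most $\epsilon$ in magnitude in $O(\epsilon^{-5/3})$ and $O(\epsilon^{-14/9})$ queries, respectively. The bounds involve neither the dimension nor logarithms. We prove that they are optimal for deterministic methods, for every symmetric stopping norm. Finally, we show that randomization, which does not help for the Euclidean test, lowers the first bound to $O(\epsilon^{-8/5}\log\frac d\epsilon)$.

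## 1 Introduction

The "convex until proven guilty" method of Carmon et al. (2017) showed that gradients alone suffice to accelerate non-convex optimization. Higher-order smoothness lowers the $\epsilon^{-2}$ complexity of gradient descent to roughly $\epsilon^{-7/4}$ or $\epsilon^{-5/3}$. Both exponents are now known to be optimal for making the Euclidean norm of the gradient small (Zhou, 2026).

Widely used solvers, such as L-BFGS-B and IPOPT, stop instead when the largest entry of the gradient is small. The Euclidean guarantee implies this test, and in high dimension one might expect nothing better. We show that a method can actively spread its remaining gradient over many coordinates, and we determine exactly how much this saves a deterministic method.

### 1.1 Problem setting

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. Fix $n\in\{2,3\}$. We are given $f:\mathbb R^d\to\mathbb R$ and a starting point $p_0$ such that

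$$f(p_0)-\inf f\le\Delta,\qquad \nabla f\text{ is }L_1\text{-Lipschitz},\qquad \nabla^nf\text{ is }L_n\text{-Lipschitz}.\tag{1}$$

These are the assumptions of Theorems 1 ($n=2$) and 2 ($n=3$) of Carmon et al. (2017). A *query* returns $f(x)$ and $\nabla f(x)$, and arithmetic is exact.

A *stopping norm* is a norm $\|\cdot\|_\star$ on finitely supported sequences with $\sup_{v\ne0}\|v\|_\star/\|v\|=1$. It is *symmetric* if it is invariant under permutations and sign changes. The main examples are the $\ell_q$ norms, $2\le q\le\infty$. Our goal is a point with

$$\|\nabla f(x)\|_\star\le\epsilon .\tag{2}$$

### 1.2 Our contributions

**Faster deterministic rates.** In Section 3 we give a method for any stopping norm. The table shows its dependence on $\epsilon$.

| Stopping norm | Lipschitz Hessian | Lipschitz third derivative |
|---|---|---|
| $\ell_q$, implied by earlier work | $O(\epsilon^{-7/4})$ | $\tilde O(\epsilon^{-5/3})$ |
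| $\ell_q$, this paper | $\Theta\big(\epsilon^{-\frac32-\frac{q}{6q-4}}\big)$ | $\Theta\big(\epsilon^{-\frac43-\frac{2q}{9q-6}}\big)$ |
| $\ell_\infty$, this paper | $\Theta(\epsilon^{-5/3})$ | $\Theta(\epsilon^{-14/9})$ |

At $q=2$ we recover both theorems of Carmon et al. (2017) without their logarithm. The new exponents are those with $q>2$.

**Matching lower bounds.** In Section 4 we show that, for every symmetric stopping norm, no deterministic method improves on ours by more than a universal constant. The match holds jointly in $\Delta$, $L_1$, $L_n$ and $\epsilon$.

**Improved guarantees with randomization.** In Section 5 we reach $\|\nabla f\|_\infty\le\epsilon$ in $O(\epsilon^{-8/5}\log\frac d\epsilon)$ randomized queries when $n=2$. Our lower bound holds in dimension polynomial in $1/\epsilon$, so the randomized and deterministic complexities are polynomially separated.

### 1.3 Related work

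For the Euclidean test, Li and Lin (2023) remove the logarithm from the $\epsilon^{-7/4}$ bound, and Xiong et al. (2026) give a parameter-free $\tilde O(\epsilon^{-5/3})$ method. Zhou (2026), improving on Carmon et al. (2021), proves both exponents optimal. Zhou et al. (2026) and Zhang et al. (2026) extend this to randomized methods. Adil et al. (2025) obtain faster rates in low dimension.

The closest results for mismatched norms concern convex function values. Ouyang (2026) minimizes Euclidean-smooth convex quadratics over the $\ell_1$ ball at rate $k^{-3}$. Loginov et al. (2026) obtain $k^{-1-2/p}$ for quadratics over $\ell_p$ balls with $p<2$, and they and Martínez-Rubio et al. (2026) treat general smooth convex functions up to logarithms. Our Proposition 1 is a residual-norm counterpart of these quadratic bounds, with the same exponent when $1/p+1/q=1$. We know of no earlier bounds of this kind for non-convex stationarity.

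We borrow several ideas.

1. Averaging orthogonal residuals is classical for conjugate gradients. Freezing large coordinates comes from discrepancy theory (Beck and Fiala, 1981; Lovett and Meka, 2015).
2. Turning a failure of convexity into progress, and controlling cubic terms by interpolation, follow Carmon et al. (2017). For convex functions, Nesterov (2021) bounds the cubic term by the quadratic one.
3. Accumulating regularizers is due to Allen-Zhu (2018); see also Lan et al. (2023). Ours have rank one, which makes the argument independent of the stopping norm.
4. Our hard instance uses the potential of Carmon et al. (2021) and simplifies the block chain of Zhou (2026).

Our methods have practical drawbacks. They use small finite differences, and the deterministic one stores a Krylov-type basis. The randomized one solves explicit non-convex subproblems, so for it we bound only the number of queries.

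### 1.4 Preliminaries and notation

We write $D_h(y,x)=h(y)-h(x)-\nabla h(x)^T(y-x)$. Constants hidden by $O(\cdot)$ in lemmas and theorems are universal.

The stopping norm enters through

$$\phi(k)=\sup\{\|v\|_\star:\ \|v\|_\infty\le1,\ \|v\|^2\le k\},\qquad \chi(k)=k^3/\phi(k)^2 .$$

We have $\phi(1)=1$. Rescaling $v$ shows that for $k\le k'$,

$$\phi(k)\le\phi(k')\le\sqrt{k'/k}\,\phi(k),\qquad \chi(k')\ge(k'/k)^2\chi(k).\tag{3}$$

Our bounds are stated in terms of

$$N=\frac{\Delta L_n^{1/n}}{\epsilon^{1+1/n}},\qquad \kappa=\frac{L_1}{L_n^{1/n}\epsilon^{1-1/n}},\qquad K=\min\{k\in\mathbb N:\chi(k)\ge\kappa\}.$$

For $\ell_q$ we have $\phi(k)=k^{1/q}$ and $K=\lceil\kappa^{q/(3q-2)}\rceil$.

The Hessian is $M$-Lipschitz, with $M=L_2$ if $n=2$ and $M=\sqrt{2L_1L_3}$ if $n=3$. For the latter, let $h(s)=v^T\nabla^2f(x+sw)v$ with $v,w$ unit vectors. Taylor's theorem at $\pm s$ gives $|h'(0)|\le L_1/s+L_3s/2$, and we optimize over $s$.

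## 2 Algorithm components

The method has two parts. The first examines a quadratic model. The second checks, with four function values, that the model is accurate along a given line.

### 2.1 Conjugate gradients with frozen coordinates

Minimizing a quadratic over a subspace that contains the basis vector $e_i$ zeroes the $i$th entry of the residual. Algorithm 1 sums residuals and uses this fact to freeze any entry of the sum that grows large.

> **Algorithm 1.** Split$(g,H,L,E,k)$
>
> Set $\tau=\sqrt{LE/k}$, $S=\{0\}$ and $G=Z=0$. Repeat the following round.
>
> 1. If some nonzero $z\in S$ has $z^THz\le0$, return the *direction* $z$.
> 2. Let $y$ minimize $2g^Ty+y^THy$ over $S$. Set $\rho=g+Hy$ and $\mathcal E=y^THy$.
> 3. If $\mathcal E\ge E$, return the *direction* $z=(E/\mathcal E)y$.
> 4. If $\|\rho\|\le\tau$, *accept* the round: add $\rho$ to $G$ and $y$ to $Z$. On the $k$th acceptance, return the *split* $(z,r)=(Z/k,G/k)$.
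> 5. Enlarge $S$ to contain $\rho$ and every $e_i$ with $|G_i|\ge\tau$.

The algorithm accesses $H$ only by multiplying it with an orthonormal basis of $S$, built one vector at a time.

**Proposition 1.** *Let $H\preceq LI$ be symmetric, $L,E>0$ and $k\in\mathbb N$. Algorithm 1 uses at most $3k$ products with $H$ and returns one of the following.*

*(a) A direction $z\neq0$ with either $z^THz\le0$, or $g^Tz=-E$ and $z^THz\le E$.*

*(b) A split with $r=g+Hz$ and*
$$z^THz\le E,\qquad \|r\|^2\le LE/k^2,\qquad \|r\|_\star\le2\sqrt{LE}\,\phi(k)k^{-3/2}.$$

*If $k=1$, a split has $z=0$.*

*Proof.* In step 2, optimality gives $\rho\perp S$. Hence $g^Ty=-\mathcal E$ and the minimum value is $-\mathcal E$. This verifies (a).

The next subspace contains $y-\rho/L$, whose value is at most $-\mathcal E-\|\rho\|^2/L$. So $\mathcal E$ never decreases, and a rejected round raises it by more than $E/k$. After $k$ rejections, the next round therefore returns a direction. In particular, when $k=1$ a split can occur only in the first round, where $y=0$.

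Each residual is orthogonal to the earlier ones, so $\|G\|^2\le k\tau^2$ throughout. Once $|G_i|\ge\tau$, all later residuals vanish in coordinate $i$, and $G_i$ stays fixed. Thus at most $k$ coordinates are ever frozen, and $\dim S\le3k$. An accepted residual changes each entry by at most $\tau$, so $\|G\|_\infty\le2\tau$. It follows that $\|G\|_\star\le2\tau\phi(k)$, which gives the bounds on $r$.

Finally, every accepted $y$ has $y^THy<E$ and lies in the last subspace, on which $H$ is positive definite. By convexity their average satisfies $z^THz\le E$. ∎

Gradient differences can replace the products, as we verify in Section A.

**Lemma 1.** *Let $F$ have $M$-Lipschitz Hessian, $\alpha>0$ and $\nabla^2F(x)\preceq(L-\alpha)I$. With at most $3k+1$ evaluations of $\nabla F$, one can compute the output of* Split$(\nabla F(x),H,L,E,k)$ *for some symmetric $H$ with $\|H-\nabla^2F(x)\|\le\alpha$.*

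### 2.2 Probing a line

Fix a length $R>0$ and set

$$\alpha=L_nR^{n-1},\qquad\Lambda=\alpha R^2 .$$

For $u\ne0$, the operation Probe$(x,u)$ evaluates $f$ at $x+sRu/\|u\|$ for $s=\pm1,\pm2$. We say that $u$ is *cleared at* $x$ if all four values are at least $f(x)-\Lambda$. The zero vector is always cleared.

**Lemma 2.** *Let $u$ be cleared at $x$.*

*(i) We have $u^T\nabla^2f(x)u\ge-3\alpha\|u\|^2$.*

*(ii) Suppose $F-f$ is a quadratic with Hessian at least $6\alpha I$, and $\|H-\nabla^2F(x)\|\le\alpha$. Then $u^THu\ge2\alpha\|u\|^2$. If also $\|u\|\le R/2$, then*
$$\tfrac14u^THu\le D_F(x+u,x)\le\tfrac34u^THu .\tag{4}$$

*Proof.* Assume $u\ne0$. Let $v=u/\|u\|$, $\mu=v^T\nabla^2f(x)v$ and $h(s)=f(x+sRv)-f(x)$. Write $b_i=h^{(i)}(0)/i!$, so that $b_2=\mu R^2/2$. The derivative $h^{(n)}$ is $\Lambda$-Lipschitz. We claim that $b_2\ge-\frac76\Lambda$ and

$$|h(s)-b_1s-b_2s^2|\le\tfrac{s^2}{2}\big(b_2+\tfrac32\Lambda\big)\qquad\text{for }|s|\le\tfrac12.\tag{5}$$

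If $n=2$, then $-2\Lambda\le h(1)+h(-1)\le2b_2+\Lambda/3$, which bounds $b_2$. The left side of (5) is at most $\Lambda s^2/12$, so (5) follows.

If $n=3$, Taylor's theorem and the four probe values give

$$|b_1+b_3|\le b_2+\tfrac{25}{24}\Lambda,\qquad|2b_1+8b_3|\le4b_2+\tfrac53\Lambda .$$

Eliminating $b_1$ yields $|b_3|\le b_2+\frac58\Lambda$, which again bounds $b_2$. The left side of (5) is at most $s^2(|b_3|/2+\Lambda/96)$, and the claim follows.

The bound on $b_2$ gives (i). For (ii), we have $v^THv\ge\mu+5\alpha\ge2\alpha$. Applying (5) at $s=\|u\|/R$ gives

$$\big|D_F(x+u,x)-\tfrac12u^THu\big|\le\Big(\frac{\mu+3\alpha}4+\frac\alpha2\Big)\|u\|^2\le\tfrac14u^THu .\qquad∎$$

## 3 Accelerating the search for a stationary point

A split says that the model can decrease substantially only through the linear functional $u\mapsto r^Tu$. Algorithm 2 penalizes the square of this functional and repeats at a smaller scale $E$. The gradient of the penalty is a bounded multiple of $r$, so it is small in the stopping norm.

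> **Algorithm 2.** Epoch$(p,R,k)$, where $k=2^J$
>
> *If any evaluated point has $f\le f(p)-\Lambda/8$, stop at once and return it as a progress point.*
>
> Set $L=24L_1$, $x=p$ and $F_0=f+3\alpha\|\cdot-p\|^2$. For each level $j=0,\dots,J$, set $E_j=16^{-j}\Lambda/8$ and $k_j=2^{-j}k$, and do the following.
>
> 1. Run Split for $F_j$ at $x$ with parameters $L,E_j,k_j$, using Lemma 1.
> 2. If it returns a direction $z$, call Probe$(x,z)$, set $x\gets x+z$ and evaluate $f(x)$. If $j\ge1$, call Audit$(j-1,x)$. Go back to step 1.
> 3. If it returns a split, call it $(z_j,r_j)$. Set $c_j=x$ and $F_{j+1}=F_j+\big(r_j^T(\cdot-c_j)\big)^2/E_j$.
>
> Finally, call Audit$(j,x)$ for every $j<J$ and return $x$ as the *final point*.
>
> Audit$(j,x)$ consists of Probe$(c_j,\,x-c_j)$ and Probe$(c_j,\,x-c_j-2z_j)$.

The following lemma carries the analysis.

**Lemma 3.** *Assume (1) and $\alpha\le L_1$. Algorithm 2 makes at most $3000k$ queries. It returns either a progress point or a final point $x$ with*
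$$\|\nabla f(x)\|_\star\le\alpha R\left(\frac32+48\sqrt{\frac{L_1}{\alpha\,\chi(k)}}\right).\tag{6}$$

*Proof.* We consider the run up to the moment, if any, at which it finds a progress point.

*Invariants.* We show by induction that Lemma 1 applies at every call and that the current value $F_j(x)$ never increases. This value starts at $f(p)$, and step 3 does not change it.

For $i<J$ we have $k_i\ge2$ and $\|r_i\|^2/E_i\le L/k_i^2$. Hence, for $j\le J$,

$$\nabla^2F_j\preceq\Big(L_1+6\alpha+2L\sum_{i<j}k_i^{-2}\Big)I\preceq\big(7L_1+\tfrac23L\big)I\preceq(L-\alpha)I ,$$

so Lemma 1 applies.

Every iterate so far satisfies $f(x)+3\alpha\|x-p\|^2\le F_j(x)\le f(p)$ and $f(x)>f(p)-\Lambda/8$. Therefore $f(x)\le f(p)$ and $\|x-p\|\le R/4$. In particular, a probe at an iterate either ends the run or clears its direction.

In step 2, Lemma 2 then gives $z^THz\ge2\alpha\|z\|^2>0$. By Proposition 1(a), $\nabla F_j(x)^Tz=-E_j$ and $z^THz\le E_j$. Thus $\|z\|\le R/4$, and (4) gives

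$$F_j(x+z)\le F_j(x)-E_j/4 .\tag{7}$$

This completes the induction.

*Audits.* Suppose that Audit$(j,x)$ does not end the run. Let $u=x-c_j$, so that $\|u\|\le R/2$. Let $H$ be the matrix for which $r_j=\nabla F_j(c_j)+Hz_j$. Both $u$ and $u-2z_j$ are cleared at $c_j$, so Lemma 2 gives

$$\begin{aligned}F_j(x)-F_j(c_j)&\ge(r_j-Hz_j)^Tu+\tfrac14u^THu\\&=r_j^Tu+\tfrac14(u-2z_j)^TH(u-2z_j)-z_j^THz_j\ \ge\ r_j^Tu-E_j .\end{aligned}$$

Put $\sigma_j=r_j^Tu/E_j$. Later penalties are nonnegative and the current value never increases, so

$$0\ge F_{j+1}(x)-F_{j+1}(c_j)\ge E_j(\sigma_j^2+\sigma_j-1)\ge-\tfrac54E_j .\tag{8}$$

In particular, $|\sigma_j|\le2$.

*Cost.* By (7), four steps at level $0$ produce a progress point. At level $j\ge1$, (8) limits the audited decrease to $\frac54E_{j-1}=20E_j$, so at most $80$ steps survive their audit. Each level thus calls Split at most $81$ times. A call and its probes cost at most $3k_j+14\le17k_j$ queries. The total is at most $81\cdot17\cdot2k+8J\le3000k$.

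*The final point.* Since $k_J=1$, we have $z_J=0$ and $r_J=\nabla F_J(x)$. Hence

$$\nabla f(x)=r_J-6\alpha(x-p)-\sum_{j<J}2\sigma_jr_j ,$$

where the final audits ensure $|\sigma_j|\le2$. Proposition 1(b) and $\phi(k_j)\le\phi(k)$ give

$$\|r_j\|_\star\le2\cdot4^{-j}R\sqrt{3L_1\alpha}\cdot2^{3j/2}\phi(k)k^{-3/2}=2^{1-j/2}R\sqrt{3L_1\alpha/\chi(k)} .$$

Now use $\|x-p\|_\star\le R/4$ and $8\sqrt3\sum_{j\ge0}2^{-j/2}\le48$ to obtain (6). ∎

**Theorem 1.** *Assume (1), let $\|\cdot\|_\star$ be any stopping norm, and let $\kappa\ge1$. A deterministic method finds a point with $\|\nabla f(x)\|_\star\le\epsilon$ in*
$$O\big((1+N)K\big)$$
*queries. In particular, if $N\ge1$, it reaches $\|\nabla f(x)\|_\infty\le\epsilon$ in*
$$O\left(\frac{\Delta L_1^{1/3}L_2^{1/3}}{\epsilon^{5/3}}\right)\text{ queries if }n=2,\qquad O\left(\frac{\Delta L_1^{1/3}L_3^{2/9}}{\epsilon^{14/9}}\right)\text{ queries if }n=3 .$$

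*Proof.* Set $R=(\epsilon/(3L_n))^{1/n}$. Then $\alpha R=\epsilon/3$ and $\kappa\le L_1/\alpha\le3\kappa$. Let $k$ be the power of two in $[64K,128K)$. By (3), $\chi(k)\ge4096\kappa\ge1024L_1/\alpha$, so the right side of (6) is at most $\epsilon$.

Run Algorithm 2 from $p_0$, restarting it at each progress point. There are at most $8\Delta/\Lambda\le42N$ restarts, and each run costs $O(K)$ queries. For $\ell_\infty$, substitute $K=\lceil\kappa^{1/3}\rceil$. ∎

Two remarks follow.

1. The conditions on $\epsilon$ in both theorems of Carmon et al. (2017) read $N\ge1$ and $\kappa\ge8$, so Theorem 1 covers their whole range.
2. The Euclidean guarantee can be kept, with its own tolerance $\epsilon_2\ge\epsilon$. Take $\|v\|_\star=\max\{\|v\|_\infty,(\epsilon/\epsilon_2)\|v\|\}$, for which $K=\lceil\max\{\kappa^{1/3},\kappa^{1/2}\epsilon/\epsilon_2\}\rceil$. With $n=2$ and unit constants, we obtain both $\|\nabla f\|\le\epsilon_2$ and $\|\nabla f\|_\infty\le\epsilon$ in $O(\epsilon^{-3/4}\epsilon_2^{-1}+\epsilon^{-5/3})$ queries.

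## 4 A matching lower bound

In this section the stopping norm is symmetric, and therefore monotone in the absolute values of the entries.

### 4.1 A chain of gates and links

Following Carmon et al. (2021), let

$$\Upsilon(y)=120\int_1^y\frac{t^2(t-1)}{1+t^2}\,dt .$$

Then $\Upsilon\ge0$, $\Upsilon(0)\le10$ and $\Upsilon'(0)=0$. Its derivatives of orders $2,3,4$ are bounded by a numerical constant $\ell\ge1$. For $k,m\in\mathbb N$ and $T=km$, define

$$\bar f(s_0,\dots,s_T)=\frac12(s_0-1)^2+\frac k2\sum_{i=1}^T(s_i-s_{i-1})^2+\sum_{b=0}^m\Upsilon(s_{bk}).$$

We call the multiples of $k$ *gates* and the other indices *links*. The $k-1$ links between two consecutive gates form a *segment*. Note that $\bar f\ge0$ and $\bar f(0)\le21m$. We prove the next two lemmas in Section B.

**Lemma 4.** *If $s_T=0$, then either some gate has $|\partial_i\bar f(s)|>1/30$, or some segment has $\sum_i|\partial_i\bar f(s)|>1/30$.*

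**Lemma 5.** *For every $k$ there is a finitely supported vector $w_k$ with $\|w_k\|=1$ such that any disjointly supported permutations $a_1,\dots,a_k$ of $w_k$ satisfy*
$$\Big\|\sum_i c_ia_i\Big\|_\star\ge\frac{\phi(k)}{2k}\sum_i|c_i|\qquad\text{for all }c\in\mathbb R^k.$$
*For $\ell_q$ one may take $w_k=e_1$.*

### 4.2 Hiding the chain

An arbitrary rotation would hide the chain but could shrink the stopping norm of its gradient. We use a rotation that stays close to the vectors of Lemma 5.

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $\|\cdot\|_\star$ be a symmetric stopping norm and $N,\kappa\ge C$. There is a dimension $d$ in which, for every deterministic method, some $f\in C^\infty$ satisfying (1) has $\|\nabla f\|_\star>\epsilon$ at each of the first $cNK$ query points. For $\ell_q$ norms, $d$ is polynomial in $NK$.*

*Proof.* *Scaling.* Set

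$$R=(120\ell\epsilon/L_n)^{1/n},\qquad W=120\epsilon R,\qquad m=\lfloor\Delta/(21W)\rfloor,\qquad C_0=120(4+\ell).$$

Let $k$ be the largest integer with $\chi(k)\le\kappa/C_0$. For $C$ large enough, $k,m\ge1$ and $m=\Omega(N)$. Since $\chi(2k)>\kappa/C_0$, (3) gives $K\le2\lceil\sqrt{C_0}\rceil k$. Thus $T=\Omega(NK)$.

Let $R_i=R$ for gates and $R_i=R\phi(k)/k\le R$ for links. For orthonormal $u_0,\dots,u_T$, define

$$f(x)=W\bar f(s),\qquad s_i=u_i^Tx/R_i,\qquad p_0=0 .$$

The initial gap is at most $21mW\le\Delta$. Only the terms $\Upsilon$ contribute to $\nabla^{n+1}f$, so its norm is at most $\ell W/R^{n+1}=L_n$. The quadratic part of $\bar f$ has Hessian norm at most $4k$. Using $\epsilon/R\le L_1/\kappa$, we get

$$\|\nabla^2f\|\le\frac W{R^2}\big(4\chi(k)+\ell\big)\le\frac{C_0\,\chi(k)L_1}{\kappa}\le L_1 .$$

So (1) holds.

*The resisting oracle.* Let $B=128k^2(T+1)^3$. For each index $i$, reserve $B$ permutations of $w_1$ if $i$ is a gate, and of $w_k$ if it is a link. Take all supports disjoint. This fixes $d$, which equals $(T+1)B$ for $\ell_q$.

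When query $x^{(i)}$ arrives, $0\le i\le T$, let $P$ project onto the span of $x^{(0)},\dots,x^{(i)}$ and $u_0,\dots,u_{i-1}$. The reserved vectors are orthonormal, so one of those for index $i$, say $a_i$, has $\|Pa_i\|^2\le2(T+1)/B$. Let $u_i$ be the normalization of $a_i-Pa_i$. Then

$$\|u_i-a_i\|\le2\|Pa_i\|\le\frac1{4k(T+1)} .$$

At $x^{(i)}$ we have $s_j=0$ for all $j\ge i$, and hence $\partial_j\bar f=0$ for all $j>i$. The answer to this query thus depends only on $u_0,\dots,u_i$, and all answers agree with the final $f$.

*The gradient is large.* Lemma 5 gives $\|a_i\|_\star\ge1/(2k)$, so $\|\sum c_ia_i\|_\star\ge\max_i|c_i|/(2k)$. On the other hand, $\|\sum c_i(u_i-a_i)\|_\star\le\max_i|c_i|/(4k)$. Therefore

$$\|\nabla f(x)\|_\star\ge\frac W2\Big\|\sum_i\frac{\partial_i\bar f(s)}{R_i}a_i\Big\|_\star .$$

All of $x^{(0)},\dots,x^{(T)}$ have $s_T=0$. Keep only the gate or segment supplied by Lemma 4, and apply Lemma 5. In either case the right side exceeds $\frac W2\cdot\frac1{2R}\cdot\frac1{30}=\epsilon$. ∎

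## 5 Incorporating randomization

We now take $n=2$ and the $\ell_\infty$ test. Random sign vectors estimate all $d^2$ entries of the Hessian at once, and entrywise accuracy is what an $\ell_1$ trust region requires. The next lemma, proved in Section C, uses such an estimate as a preconditioner. As before, $\alpha=L_2R$ and $\Lambda=\alpha R^2$.

**Lemma 6.** *Given $p$, a symmetric matrix $\hat H$ and $\eta\ge3\alpha$, a deterministic procedure makes $O\big(\sqrt{(\eta/\alpha)\log(ed)}\big)$ queries and returns either a point $p'$ with $\|p'-p\|\le2R$ and $f(p')\le f(p)-\Lambda/8$, or a final point $\hat x$. If all entries of $\hat H-\nabla^2f(p)$ are at most $\eta$ in magnitude, a final point satisfies $\|\nabla f(\hat x)\|_\infty\le14\alpha R$.*

We maintain $\hat H$ with a recursive estimator in the style of Nguyen et al. (2017) and Fang et al. (2018). Zhou and Gu (2020) use such estimators for Hessians of finite sums.

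**Theorem 3.** *Assume (1) with $n=2$, and let $N\ge\kappa\ge1$ and $0<\delta\le\frac12$. With probability at least $1-\delta$, a randomized method finds a point with $\|\nabla f(x)\|_\infty\le\epsilon$, using*
$$O\left(\frac{\Delta L_1^{1/5}L_2^{2/5}}{\epsilon^{8/5}}\log\frac{dN}\delta\right)$$
*queries.*

*Proof.* Choose $R$ so that $14\alpha R=\epsilon$. Apply Lemma 6 repeatedly, at points $p_0,p_1,\dots$, until it returns a final point. There are at most $N'=1+8\Delta/\Lambda=O(N)$ calls. Set

$$m=\lceil L_1/\alpha\rceil=O(\kappa),\qquad\iota=\log(2d^2N'/\delta),\qquad b=\lceil\iota m^{1/5}\rceil,\qquad\eta=7\alpha m^{2/5}.$$

To estimate a matrix $X$, average $(X\xi)\xi^T$ over fresh uniform sign vectors $\xi$. Before call $t$, update the running estimate as follows.

- If $m$ divides $t$, replace it by an estimate of $X=\nabla^2f(p_t)$ from $mb$ samples. Here $\|X\|\le m\alpha$.
- Otherwise, add an estimate of $X=\nabla^2f(p_t)-\nabla^2f(p_{t-1})$ from $b$ samples. Here $\|X\|\le2\alpha$.

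The error of one sample in entry $(i,j)$ is $\xi_j\sum_{l\ne j}X_{il}\xi_l$. Conditionally on the past, it is centered and sub-Gaussian with variance proxy $\|X\|^2$. Taking errors to be zero after termination, the accumulated error of an entry has variance proxy at most

$$\frac{(m\alpha)^2}{mb}+m\cdot\frac{4\alpha^2}b=\frac{5m\alpha^2}b .$$

Its magnitude exceeds $\eta/2$ with probability at most $2\exp(-b\eta^2/(40m\alpha^2))\le2e^{-\iota}$. A union bound over entries and calls gives failure probability at most $\delta$.

We compute each Hessian product by a gradient difference with step $\gamma=\eta/(2mL_2d)$. Each has error at most $L_2\gamma d/2$, so together they change an entry by at most $\eta/2$. Symmetrizing the estimate gives an $\hat H$ that meets the accuracy requirement of Lemma 6.

Estimation costs $O((N'+m)b)$ queries, and the calls cost $O(N'm^{1/5}\sqrt\iota)$. Both are $O(N\kappa^{1/5}\iota)$, which is the stated bound. ∎

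We do not claim that the exponent $8/5$ is optimal for randomized methods.

# Supplementary material

## A Proofs from Section 2

**Proof of Lemma 1.** Let $\gamma=\alpha/(2M\sqrt k)$. When Split requests a product with its $j$th basis vector $b_j$, compute

$$\hat h_j=\frac{\nabla F(x+\gamma b_j)-\nabla F(x)}\gamma=\nabla^2F(x)b_j+\xi_j,\qquad\|\xi_j\|\le M\gamma/2,$$

and answer with

$$h_j=\hat h_j+\sum_{i<j}(b_j^Th_i-b_i^T\hat h_j)\,b_i .$$

Consider the first $m\le3k$ answers, and complete $b_1,\dots,b_m$ to an orthonormal basis. Define a symmetric matrix $\Xi$ by $b_i^T\Xi b_j=b_i^T\xi_j$ for $j\le m$ and $i\ge j$, and $b_i^T\Xi b_j=0$ for $i,j>m$. Then $\|\Xi\|^2\le2\sum_j\|\xi_j\|^2\le\alpha^2$.

Let $H=\nabla^2F(x)+\Xi$. We have $b_i^Th_j=b_i^THb_j$, by definition when $i\ge j$, and because $b_i^Th_j=b_j^Th_i$ when $i<j$. So the answers are exact products with $H\preceq LI$. By Proposition 1, the run ends without requesting more than $3k$ of them. ∎

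## B Proofs from Section 4

**Proof of Lemma 4.** Define $t_0=1-s_0$, $t_i=k(s_{i-1}-s_i)$ for $1\le i\le T$, and $t_{T+1}=0$. Then $\partial_i\bar f=t_{i+1}-t_i$ at links, with the additional term $\Upsilon'(s_i)$ at gates. Put $y_b=s_{bk}$, $y_{-1}=1$ and $y_{m+1}=y_m=0$.

Suppose the conclusion fails. For $1\le b\le m$, the numbers $t_{(b-1)k+1},\dots,t_{bk}$ differ by at most $1/30$ and have mean $y_{b-1}-y_b$. Also $t_0=y_{-1}-y_0$ and $t_{T+1}=y_m-y_{m+1}$. The bound $\partial_{bk}\bar f\ge-1/30$ therefore gives

$$y_{b-1}-2y_b+y_{b+1}\le\Upsilon'(y_b)+\tfrac1{10},\qquad0\le b\le m.\tag{9}$$

We finish with the scalar argument of Zhang et al. (2026, Lemma A.2).

- For $y\le-\frac1{10}$ we have $\Upsilon'(y)<-1$. The left side of (9) is nonnegative at a minimum of the sequence, so all $y_b>-\frac1{10}$.
- For $y\in[\frac1{10},\frac9{10}]$ we have $\Upsilon'(y)\le-5y$. If $y_b$ were in this interval, (9) would give $-\frac15-2y_b<-5y_b+\frac1{10}$, that is, $y_b<\frac1{10}$. So no $y_b$ lies there.

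Now let $b$ be the first index with $y_b<\frac1{10}$. Then $y_{b-1}>\frac9{10}$, so the left side of (9) exceeds $\frac35$. But $\Upsilon'(y_b)\le0$, a contradiction. ∎

**Proof of Lemma 5.** Choose $v$ with $1\ge v_1\ge v_2\ge\dots\ge0$, $\|v\|^2\le k$ and $\|v\|_\star\ge\phi(k)/\sqrt2$. Let $w=(v_1,v_{k+1},v_{2k+1},\dots)$. For $j\ge1$, the square $v_{jk+1}^2$ is at most the mean of the $k$ preceding squares, so $\|w\|^2\le2$.

The sum of $k$ disjoint copies of $w$ can be permuted to dominate $v$ entrywise. Hence $w_k=w/\|w\|$ satisfies $\|\sum a_i\|_\star\ge\phi(k)/2$. For $\ell_q$, the vector $e_1$ satisfies this too.

For general $c$, replacing $c_i$ by $|c_i|$ and shifting the coefficients cyclically leaves the norm unchanged. The average of the $k$ shifts is $\frac1k\big(\sum|c_i|\big)\sum a_i$, and the triangle inequality gives the claim. ∎

## C Proofs from Section 5

**Proof of Lemma 6.** Translate so that $p=0$. Let $H=\nabla^2f(0)$, $\mathcal B=\{z:\|z\|_1\le R\}$, $\lambda=\log(ed)$ and $\nu=1+1/\lambda$.

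The function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex with respect to $\|\cdot\|_\nu$ (Ball et al., 1994), and $\|z\|_\nu\le\|z\|_1\le e\|z\|_\nu$. Hence $\psi=e^2\lambda\|\cdot\|_\nu^2$ satisfies

$$D_\psi(z',z)\ge\|z'-z\|_1^2,\qquad\|\nabla\psi(z)\|_\infty\le15\lambda\|z\|_1 .$$

*The procedure.* We run the accelerated scheme of Auslender and Teboulle (2006) with the possibly non-convex mirror map $\Psi(z)=\frac12z^T\hat Hz+\eta\psi(z)$. Let $k=\lceil12\sqrt{\lambda\eta/\alpha}\rceil$, $A_0=0$ and $y_0=z_0=0$. For $t=1,\dots,k$, define $a_t>0$ by $A_t=A_{t-1}+a_t=a_t^2$, and set

$$x_t=\frac{A_{t-1}y_{t-1}+a_tz_{t-1}}{A_t},\qquad z_t\in\operatorname*{argmin}_{z\in\mathcal B}\big\{a_t\nabla f(x_t)^Tz+D_\Psi(z,z_{t-1})\big\},\qquad y_t=\frac{A_{t-1}y_{t-1}+a_tz_t}{A_t}.$$

Note that $A_k\ge\max\{k,k^2/4\}$. Let $h_t$ be the linearization of $f$ at $x_t$. Let $\bar h$, $\bar x$ and $\bar g$ be the averages of $h_t$, $x_t$ and $\nabla f(x_t)$ with weights $a_t/A_k$. Choose

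$$u\in\operatorname*{argmin}_{z\in\mathcal B}\big\{\bar h(z)+\Psi(z)/A_k+11\alpha R\|z\|_1\big\}.\tag{10}$$

Evaluate $f(y_k)$, and probe at $0$ the directions $u-z_k$, $x_t$ and $x_t-y_{t-1}$ for all $t$. If any evaluated point has $f\le f(0)-\Lambda/8$, return it; its norm is at most $2R$. Otherwise return $\hat x=\bar x+u/A_k$. This takes $O(k)$ queries.

*Analysis.* Suppose $\hat H$ is $\eta$-accurate and $\hat x$ is returned, so that all probed directions are cleared. On $\mathcal B$ we have $\|\nabla^2f-H\|\le\alpha$. By Lemma 2(i), the curvature of $f$ on $\mathcal B$ along each probed direction is at least $-4\alpha$. Since $\|x_t\|\le R$ and $\|x_t-y_{t-1}\|\le2R/a_t$,

$$h_t(0)\le f(0)+2\Lambda,\qquad h_t(y_{t-1})\le f(y_{t-1})+8\Lambda/A_t .\tag{11}$$

For every $v$ we have $|v^T(\hat H-H)v|\le\eta\|v\|_1^2$. Because $u-z_k$ is cleared and $\eta\ge3\alpha$, this gives $D_\Psi(u,z_k)\ge0$. Because $y_t-x_t=(z_t-z_{t-1})/a_t$, it also gives $A_tD_f(y_t,x_t)\le D_\Psi(z_t,z_{t-1})$.

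First-order optimality of $z_t$, which does not require convexity of $\Psi$, yields

$$a_th_t(z_t)+D_\Psi(z_t,z_{t-1})\le a_th_t(u)+D_\Psi(u,z_{t-1})-D_\Psi(u,z_t).$$

Substitute these bounds into the identity $A_tf(y_t)=A_{t-1}h_t(y_{t-1})+a_th_t(z_t)+A_tD_f(y_t,x_t)$. Summing over $t$ and using $A_k\ge k$, we obtain

$$f(0)-\Lambda<f(y_k)\le\bar h(u)+\Psi(u)/A_k+8\Lambda\le f(0)+10\Lambda-11\alpha R\|u\|_1 .$$

The last step compares $u$ with $0$ in (10) and uses (11). Hence $\|u\|_1<R$, and interior optimality in (10) gives

$$\|\bar g+\nabla\Psi(u)/A_k\|_\infty\le11\alpha R .$$

Next, $\|\nabla\Psi(u)-Hu\|_\infty\le16\lambda\eta R\le A_k\alpha R/2$. Finally, expand $\nabla f$ to first order at $0$. Since $\|x_t\|\le R$ and $\|\hat x\|\le2R$,

$$\|\nabla f(\hat x)-\bar g-Hu/A_k\|\le\tfrac{L_2}2(4R^2+R^2)=\tfrac52\alpha R .$$

Adding the three bounds gives $\|\nabla f(\hat x)\|_\infty\le14\alpha R$. ∎
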